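# Approximating the Size of Shortest General Disjunction Branch-and-Bound Proofs Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of approximating the size of a smallest branch-and-bound tree with general disjunctions. Consider an infeasible binary program with $n$ variables and encoding length $L$, and a number $S$ in binary. For absolute constants $C,\varepsilon>0$ and every factor $\alpha$ between $Cn$ and $2^{L^\varepsilon}$, it is NEXP-complete to distinguish whether a smallest tree has at most $S$ or more than $\alpha S$ nodes. The hardness needs no bound on the coefficients of the disjunctions. It extends to Chvátal–Gomory proofs and to branch-and-cut with split cuts. The exact problem is NEXP-complete if size is measured in bits, or if disjunctions have coefficients in $\{0,\pm1\}$. Moreover, for some $\delta>0$, no deterministic algorithm with running time $O(2^{L^\delta})$ approximates even the logarithm of the smallest size within a factor of $L^\delta$. This requires no complexity assumption.

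**Keywords:** binary program · general disjunction · branch-and-cut · exponential time.

## 1 Introduction

Integer programming solvers certify their answers by a combination of branching and cutting planes. The natural benchmark for their choices is a smallest certificate. For branching on variables, this benchmark can be computed by dynamic programming over the $3^n$ faces of the cube, and it has been used to assess strong branching [11]. Minimum tree sizes also serve as the reference point in the theory of learned branching and cut selection rules [7].

Gläser and Pfetsch [15, 16] studied how hard the benchmark is to compute. For variable disjunctions without cuts, they proved that the smallest tree size is #P-hard to compute and, unless P = NP, cannot be approximated within $2^{(1/2-\varepsilon)n}$ in polynomial time. They also noted that polynomial space suffices. In this paper, we consider the same question when the proof may use *general* disjunctions $\pi^\top x\le\pi_0\,\vee\,\pi^\top x\ge\pi_0+1$. Such trees, also known as stabbing planes proofs [4], simulate branch-and-cut with split cuts at constant overhead. As in [15], we treat proofs of infeasibility of binary programs. We write $L$ for the encoding length of the program.

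In Section 3, we develop our main tool (Theorem 1). It transforms a Boolean formula into a binary program whose smallest tree size is closely tied to a weighted size of resolution refutations of the formula. The estimate is accurate enough to detect how *many* wide clauses a refutation needs.

In Section 4, we encode alternating Turing machines by formulas. As a first consequence, there is $c>0$ such that distinguishing size at most $2^{L^\varepsilon}$ from size at least $2^{L^c}$ is EXP-hard for every $\varepsilon\in(0,c)$ (Theorem 4). Hence the smallest size provably cannot be estimated in polynomial time (Corollary 7).

In Section 5, we prove our main result: distinguishing size at most $S$ from size more than $\alpha S$ is NEXP-complete for all $\alpha$ between $Cn$ and $2^{L^\varepsilon}$, for suitable constants $C,\varepsilon>0$ (Theorem 8). Here $S$ is written in binary and is exponentially large in the hard instances. Thus, unless EXP = NEXP, the dynamic program for variable disjunctions has no analogue for general disjunctions, even if we allow time $2^{\mathrm{poly}(L)}$ and an error of $2^{L^\varepsilon}$. The same hardness arises for variable disjunctions as soon as Chvátal–Gomory cuts are allowed (Corollary 11).

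The closest earlier results that we know of are at the level of NP. Selecting a best general disjunction is NP-hard [22], and so is approximating the length of a shortest resolution [1, 3] or cutting plane refutation [18]. Liberatore [20] studied size bounds given in binary. He obtained coNP-hardness and observed that the polynomial space algorithm for search trees does not extend to resolution. Berkholz [5] showed that resolution *width* is EXP-complete.

Theorem 1 builds on the theorems that lift resolution width to cutting plane length [14, 21, 10]. Such bounds can be carried over to general disjunctions by simulation, if coefficients are bounded [13], or by interpolation [17]. Both routes incur a quasi-polynomial loss. We cannot afford this, because the gap in Theorem 8 is only a small power of $S$, and therefore analyze the tree directly. Further ideas from the literature are credited where they are used.

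## 2 Preliminaries

### 2.1 Binary Programs and Branch-and-Bound Proofs

Let $[n]=\{1,\dots,n\}$. Logarithms are to base two. An instance $I$ is a system

$$Ax\le b,\qquad x\in\{0,1\}^n,$$

with integral data. The matrix is written out in full, so $L\ge n$. We call the inequalities of $Ax\le b$ *rows*. The LP-relaxation consists of the rows and the *bounds* $0\le x\le 1$.

A *branch-and-bound proof* for $I$ is a rooted binary tree with the following properties:

- The two edges leaving an inner node are labeled $\pi^\top x\le\pi_0$ and $\pi^\top x\ge\pi_0+1$ for some $(\pi,\pi_0)\in\mathbb Z^{n}\times\mathbb Z$.
- For each leaf, the LP-relaxation together with the labels on the path to this leaf is infeasible.

For infeasible $I$, let $\mathcal G(I)$ be the smallest number of nodes of such a proof.

In a *branch-and-cut proof*, a node may also successively add *split cuts* to its LP, which are inherited by its descendants. A split cut is a rational inequality that is valid for the current LP on both sides of some disjunction. Chvátal–Gomory (CG) cuts are a special case. The size of such a proof is the number of nodes plus the number of cuts.

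A branch-and-cut proof of size $s$ shows that $\mathcal G(I)\le 4s$. Indeed, scale a cut $a^\top x\le a_0$ to be integral and branch on it. On the side $a^\top x\ge a_0+1$, the disjunction that generated the cut gives two infeasible leaves.

In the *$\alpha$-gap problem*, we are given an infeasible instance $I$ and a number $S$ in binary, and have to distinguish $\mathcal G(I)\le S$ from $\mathcal G(I)>\alpha S$. The classes EXP and NEXP consist of the languages decidable in deterministic and nondeterministic time $2^{\mathrm{poly}}$, respectively. We say that the gap problem is in NEXP if a language in NEXP separates the two cases. Hardness refers to polynomial-time many-one reductions.

### 2.2 Boolean Formulas and Weighted Refutations

We identify a formula in conjunctive normal form (CNF) with the binary program stating that the literals of each clause sum to at least $1$, where $\neg x$ stands for $1-x$.

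We describe resolution refutations by the usual game [26, 2]. A *position* $\rho$ is a partial assignment to the variables of a CNF $F$, and $|\rho|$ is the size of its domain. Given a set $\mathcal P$ of positions, the *winning* positions form the smallest subset of $\mathcal P$ containing every $\rho\in\mathcal P$ for which one of the following holds:

- **(W1)** $\rho$ falsifies a clause of $F$;
- **(W2)** $\rho$ extends a winning position;
- **(W3)** for some variable outside its domain, both extensions of $\rho$ to this variable are winning.

We say that $\mathcal P$ *refutes* $F$ if the empty position is winning. Equivalently, a prover who may query variables and forget answers can force a falsified clause in finitely many moves without leaving $\mathcal P$. Such a set exists if and only if $F$ is unsatisfiable. For $\mu\ge1$, define

$$R_\mu(F)=\min\Big\{\sum_{\rho\in\mathcal P}\mu^{|\rho|}\;:\;\mathcal P\text{ refutes }F\Big\}.$$

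## 3 Lifting Weighted Refutations to Branch-and-Bound

Let $F$ be a CNF with variables $z_1,\dots,z_N$, and let $m\ge 2$. We use the standard composition with the indexing function. The CNF $F^m$ has variables $x_{ij}$ and $y_{ij}$ for $(i,j)\in[N]\times[m]$, and the following clauses:

- For each $i\in[N]$, it has the *selector clause* $x_{i1}\vee\dots\vee x_{im}$.
- For each clause of $F$ and each choice of indices $j_i\in[m]$ for its variables, it has a *lifted clause*. This is obtained by replacing $z_i$ with $\neg x_{ij_i}\vee y_{ij_i}$ and $\neg z_i$ with $\neg x_{ij_i}\vee\neg y_{ij_i}$.

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds for every unsatisfiable CNF $F$ with $N\ge1$ variables and every $m\ge2$.*

*(a) $F^m$ has a branch-and-bound proof with at most $5mR_m(F)$ nodes in which every $\pi$ has entries in $\{0,\pm1\}$. It also has a proof without branching that uses at most $2mR_m(F)$ CG cuts.*

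*(b) Let $t$ be an integer with $320Nm\,\mathcal G(F^m)<2^t$, and assume $\mu:=m/(c_0t^{20})\ge1$. Then*
$$R_\mu(F)\le320Nm\,\mathcal G(F^m).$$

For part (b), we first construct sets of $y$-vectors that are extreme in the directions on which the tree branches. These sets do not depend on $x$. We then choose $x$ at random, and the sets compatible with this choice provide the positions of a refutation.

We need two lemmas. The first makes the infeasibility of leaves local.

**Lemma 2.** *An instance with $n$ variables and a proof with $S$ nodes has a proof with at most $5nS$ nodes in which every leaf has a* reason*: a set of at most three labels from its path and at most one row, which have no common $0/1$ solution.*

*Proof.* Consider a leaf. By Helly's theorem and Farkas' lemma, there are inequalities $E_1,\dots,E_p$ of its LP, with $p\le n+1$, and nonnegative integer multipliers that combine them to $0^\top x\le\beta$ with $\beta<0$. Let $P_j$ be the sum of the first $j$ terms of this combination.

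Replace the leaf by a path that branches on $P_1,\dots,P_p$ in turn and always continues on the side where $P_j$ holds. The leaf on the opposite side of $P_j$ has a reason consisting of its own edge label, $E_j$, and $P_{j-1}$ if $j>1$. If $E_j$ is a bound, we omit it. The last leaf has the reason $\{P_p\}$. Each old leaf is replaced by at most $2n+3\le5n$ nodes. □

A set $V\subseteq\{0,1\}^\Omega$ *shatters* $J\subseteq\Omega$ if its projection to $J$ is all of $\{0,1\}^J$. A *$p$-random* subset contains each element independently with probability $p$. We use two known results.

- *Pajor's lemma* [24]: $V$ shatters at least $|V|$ sets.
- *The Park–Pham theorem* [25]: There is an absolute constant $\gamma\ge1$ with the following property. Let $\mathcal F$ be a family of subsets of $\Omega$ that is closed under supersets, where $|\Omega|\le M$ and $M\ge2$. Suppose a $p$-random subset lies in $\mathcal F$ with probability at most $\frac12$. Then there is a family $\mathcal H$ with $\sum_{H\in\mathcal H}(p/(\gamma\log M))^{|H|}\le\frac12$ such that each member of $\mathcal F$ contains a member of $\mathcal H$.

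**Lemma 3.** *Let $|\Omega|\le M$ with $M\ge2$, let $R\ge1$ be an integer, and let $V\subseteq\{0,1\}^\Omega$ have at least $2^{|\Omega|-R}$ elements. Then there is a family $\mathcal H$ of nonempty subsets of $\Omega$ such that each set not shattered by $V$ contains a member of $\mathcal H$, and*
$$\sum_{H\in\mathcal H}(2\gamma R\log M)^{-|H|}\le\tfrac12 .$$

*Proof.* Subsets of shattered sets are shattered. Put $p=1/(2R)$. The union of $R$ independent $p$-random sets is $p'$-random for some $p'\le\frac12$. By Pajor's lemma, it is shattered with probability at least $2^{-R}$, and in this event all $R$ sets are shattered. Hence a single $p$-random set is shattered with probability at least $\frac12$. Apply the Park–Pham theorem to the sets that are not shattered. The bound on the sum excludes $\emptyset\in\mathcal H$. □

*Proof (of Theorem 1).* (a) Let $\mathcal P$ attain $R_m(F)$. For each winning position $\rho$, consider the clause that forbids exactly $\rho$, and its $m^{|\rho|}$ lifted versions. We derive these in the order in which positions become winning.

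In cases (W1) and (W2), each such clause contains a clause that is already available, so its inequality is implied by the LP. In case (W3), with queried variable $z_i$, let $E$ be the desired clause. For each $j\in[m]$, one resolution step on $y_{ij}$ gives $E\vee\neg x_{ij}$. Resolving these $m$ clauses successively with the selector clause gives $E$. Thus at most $2mR_m(F)$ resolvents lead to the empty clause.

Each resolvent is a CG cut [8]: add the two premises and suitable bounds, divide by two, and round. Alternatively, branch on whether its literals sum to at most $0$ or to at least $1$. On the first side all these literals vanish, so the premises force the pivot variable to be both $0$ and $1$. This gives a tree with at most $4mR_m(F)+1$ nodes.

(b) Put $\Omega=[N]\times[m]$, $M=Nm$, $\lambda=8\gamma t^5$ and $c_0=3(8\gamma)^4$. Then
$$m/\lambda^4=3\mu\ge3,\qquad \lambda\le m\le M\le2^t,\qquad M\ge2t^3 .$$
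Apply Lemma 2 to a smallest proof for $F^m$. We obtain a tree $T$ with $S_1\le10M\mathcal G(F^m)$ nodes. In particular, $32S_1<2^t$.

At each inner node $v$, call the edge to the smaller subtree *light* and the other edge *heavy*, breaking ties arbitrarily. Write the label of the light edge as
$$a_v^\top x+b_v^\top y\ge\beta_v .$$
A *start node* is the root or a node entered by a light edge. Its *level* is the number of light edges above it, which is less than $t$. Following heavy edges from a start node to a leaf gives its *heavy path*. Recursion into the smaller subtree also underlies [13, 17]. The removal of extreme points below is in the spirit of the bounds for monotone real circuits in [19, 14].

**Pieces and tests.** For $0\le d<t$, put $\theta_d=2^{M-2dt^2}$. For a partial assignment $\kappa$ to the $y$-variables, let $\langle\kappa\rangle\subseteq\{0,1\}^\Omega$ be the set of its extensions.

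A *piece* $Q=(h,\kappa,Z)$ consists of a start node $h$, of some level $d$, a partial assignment $\kappa$, and a set $Z\subseteq\langle\kappa\rangle$ with $|Z|=\theta_d$. We write $\operatorname{leaf}(Q)$ for the end of the heavy path of $h$. The *root piece* consists of the root, the empty assignment, and $\{0,1\}^\Omega$.

Starting with the root piece, we *process* pieces recursively. Processing $Q$ returns a set $Z^*(Q)\subseteq Z$, called its *residue*, and a family $\mathcal H(Q)$ of nonempty subsets of $\Omega\setminus\operatorname{dom}\kappa$.

Let $v_1,\dots,v_p$ be the inner nodes of the heavy path of $h$, from top to bottom, and put $Z_0=Z$. For $i=1,\dots,p$, we build a rooted tree $K(Q,v_i)$, called a *test*. Its nodes are labeled by partial assignments, and its root is labeled $\kappa$. A node with label $\eta$ is treated as follows.

1. If $|\eta|>t$, it has no children and is called *overflowing*.
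2. Otherwise, if $|Z_{i-1}\cap\langle\eta\rangle|<\theta_{d+1}$, it has no children and is called *dead*. Its *slice* is $Z_{i-1}\cap\langle\eta\rangle$.
3. Otherwise, its *slice* $Z'$ consists of $\theta_{d+1}$ points of $Z_{i-1}\cap\langle\eta\rangle$ with largest values of $b_{v_i}^\top y$. The node *carries* a new piece $Q'=(h',\eta,Z')$, where $h'$ is the light child of $v_i$. We call $Q$ the parent of $Q'$, and we process $Q'$. For each $H\in\mathcal H(Q')$ and each assignment $\tau$ to $H$, the node gets a child labeled $\eta\cup\tau$.

Let $Z_i$ be $Z_{i-1}$ without all slices of $K(Q,v_i)$. Finally, put $Z^*(Q)=Z_p$. We obtain $\mathcal H(Q)$ by applying Lemma 3 with $R=2t^3$ to $Z^*(Q)$, viewed on the coordinates outside $\operatorname{dom}\kappa$. Since $\log M\le t$ and the members of $\mathcal H(Q)$ are nonempty,
$$\sum_{H\in\mathcal H(Q)}(2/\lambda)^{|H|}\le\frac1{2t}.\tag{1}$$

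Pieces created at different nodes are regarded as different. Give a test node with label $\eta$ the *weight* $\lambda^{-|\eta|}$, and a piece $(h,\kappa,Z)$ the weight $\lambda^{-|\kappa|}$.

*Claim 1.* The residue of a piece of level $d$ has at least $\theta_d/2\ge2^{M-2t^3}$ points, so Lemma 3 is applicable. The nodes of each test have total weight at most $2$. All pieces together have weight at most $2S_1$.

*Proof of claim.* We argue by induction from the bottom of $T$, so (1) holds for the children of $Q$. Hence the children of a node in $K(Q,v_i)$ have at most $1/(2t)$ times its weight in total. The whole test therefore has weight at most $(1-\frac1{2t})^{-1}\lambda^{-|\kappa|}\le2$.

Consequently, a test has at most $2\lambda^t\le2^{t^2+1}$ nodes that do not overflow. Since $p<2^t$, the number of points removed from $Z$ is at most $2^{t^2+t+1}\theta_{d+1}\le\theta_d/2$.

By the bound on the weight of a test and induction on $d$, the pieces with a given start node of level $d$ have total weight at most $(1-\frac1{2t})^{-d}\le2$. There are at most $S_1$ start nodes. ■

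**Choosing $x$.** Let $Q$ be a piece, and suppose that the path to $\operatorname{leaf}(Q)$ uses the heavy edge at a node $v$. Then $v$ lies on the heavy path of exactly one piece $Q_v$ among $Q$ and its ancestors. If the label of this edge belongs to the reason of $\operatorname{leaf}(Q)$, we call $K(Q_v,v)$ *relevant* for $Q$. At most three tests are relevant for $Q$.

A *record* consists of a piece $Q=(h,\kappa,Z)$ and one node from each relevant test. Its *support* $D\subseteq\Omega$ is the union of the domains of $\kappa$ and of the labels of these nodes.

*Claim 2.* There is a set $J=\{(i,j_i):i\in[N]\}$ that is shattered by the residue of the root piece and satisfies
$$\sum_{\text{records with }D\subseteq J}(3\mu)^{|D|}\le32S_1.\tag{2}$$

*Proof of claim.* A record has at most four components, and the product of their weights is at least $\lambda^{-4|D|}$. By Claim 1, the sum of $\lambda^{-4|D|}$ over all records is at most $2S_1\cdot2^3$.

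Choose the $j_i\in[m]$ independently and uniformly. Any fixed set $D$ lies in $J$ with probability at most $m^{-|D|}$. Since $3\mu=m/\lambda^4$, the left-hand side of (2) has expectation at most $16S_1$. By (1), with probability at least $\frac12$ the set $J$ contains no member of the family of the root piece, and is therefore shattered. Conditioning on this event at most doubles the expectation. ■

Fix such a set $J$, and let $x$ be its characteristic vector. We identify the variable $z_i$ with $y_{ij_i}$. Let $\mathcal P$ consist of all positions whose domain is contained in the support $D\subseteq J$ of some record. One support contributes at most $(1+2\mu)^{|D|}\le(3\mu)^{|D|}$ to $\sum_{\rho\in\mathcal P}\mu^{|\rho|}$. By (2), it remains to show that $\mathcal P$ refutes $F$.

Call the root piece *valid*. Call another piece $(h,\kappa,Z)$ valid if its parent is valid and, for all $y\in Z$, the point $(x,y)$ satisfies the label of the light edge entering $h$. A valid piece is *open* if $\operatorname{dom}\kappa\subseteq J$ and its residue shatters $J\setminus\operatorname{dom}\kappa$.

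*Claim 3.* If $Q=(h,\kappa,Z)$ is open, then $\kappa$ is winning.

*Proof of claim.* Draw light edges to the left. We use induction on the place of $\operatorname{leaf}(Q)$ in the left-to-right order of the leaves.

From position $\kappa$, the prover runs the relevant tests one after another and keeps all answers. Each test starts at its root, whose label is a restriction of $\kappa$. Suppose the current node has label $\eta$ and carries a piece $Q'$ whose residue does not shatter $J\setminus\operatorname{dom}\eta$. Then some $H\in\mathcal H(Q')$ lies in $J$. The prover queries the unknown variables of $H$ and moves to the child given by the values on $H$.

Throughout, the domain of the position lies in the support $D\subseteq J$ of a record for $Q$, so the prover stays in $\mathcal P$. No overflowing node is reached, because its record would contribute more than $2^t>32S_1$ to (2). Thus each test ends at a dead node, or at a node with label $\eta$ whose piece has a residue shattering $J\setminus\operatorname{dom}\eta$.

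Suppose a test $K(Q_v,v)$ ends at a node whose piece $Q'$ is valid. Then $Q'$ is open. Moreover, $\operatorname{leaf}(Q')$ lies below the light edge at $v$, while $\operatorname{leaf}(Q)$ lies below the heavy edge. The prover forgets everything except the label of this node and wins by induction.

Otherwise, let $\rho$ be the position after all tests, and let $z$ be any total assignment extending $\rho$. Since $Q$ is open, there is $y\in Z^*(Q)$ that agrees with $z$ on $J$. This point lies in the sets of $Q$ and of all its ancestors. By validity, $(x,y)$ satisfies every light label on the path to $\operatorname{leaf}(Q)$.

Now consider a heavy label in the reason of $\operatorname{leaf}(Q)$, at a node $v$. Write $v=v_i$ and use the sets $Z_0,Z_1,\dots$ from the processing of $Q_v$. Then $y\in Z_i$. This is clear if $Q_v=Q$. Otherwise, the path leaves the heavy path of $Q_v$ at some $v_{i'}$ with $i'>i$, and $y$ belongs to a slice contained in $Z_{i'-1}\subseteq Z_i$.

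Let $\eta$ be the label of the node at which $K(Q_v,v)$ ended. Since $y\in Z_i\cap\langle\eta\rangle$, this node is not dead and $y$ is not in its slice $Z'$. Therefore $b_v^\top y\le b_v^\top y'$ for all $y'\in Z'$. The piece carried by this node is not valid, although its parent is. So some $(x,y')$ with $y'\in Z'$ violates the light label at $v$. Hence $(x,y)$ violates it too, and satisfies the heavy label.

We conclude that $(x,y)$ satisfies all edge labels in the reason. The reason must therefore contain a row, and $(x,y)$ violates it. This row is not a selector clause, so it is a lifted version of a clause $E$ of $F$. Since it is violated, its $x$-variables equal $1$. Thus its $y$-variables lie in $J$, and $z$ falsifies $E$. The row does not depend on $z$, so every extension of $\rho$ falsifies $E$. Hence $\rho$ falsifies $E$. ■

The root piece is open by Claim 2, so the empty position is winning. We obtain $R_\mu(F)\le32S_1\le320Nm\,\mathcal G(F^m)$. □

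## 4 Unconditional Hardness of Approximation

Our first application of Theorem 1 is the following.

**Theorem 4.** *There is $c>0$ such that, for every $\varepsilon\in(0,c)$, it is EXP-hard to distinguish infeasible binary programs with $\mathcal G\le2^{L^\varepsilon}$ from those with $\mathcal G\ge2^{L^c}$. This holds for programs given by CNFs.*

We present the construction in the generality needed for Section 5. A *query machine* is a one-tape alternating Turing machine with three halting states: accept, reject and *query*. It enters the query state only with its head on the first cell. Each existential or universal configuration has two successors, numbered $0$ and $1$. We only consider configurations that are reachable on the given input $\xi$.

Let $U$ be a set of query configurations. The *$U$-accepted* configurations form the smallest set that contains

- $U$ and all accepting configurations,
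- each existential configuration with a successor in the set, and
- each universal configuration with both successors in the set.

Let $\operatorname{cost}(\xi)$ be the minimum size of a set $U$ for which the initial configuration is $U$-accepted.

We construct a formula whose refutations have to follow the computation and pay for every query configuration they use. Configurations are stored in a small pool of blocks linked by pointers, similarly to the formulas of Atserias and Müller [3]. Charging for the inputs of a monotone computation goes back to [1].

Let $k,\ell,w\ge1$ and $r\ge2$ be integers, and assume that the machine uses at most $k\ell$ cells on input $\xi$. A configuration is a string of $k\ell$ symbols, one of which also records the state. We cut it into $k$ *chunks* of length $\ell$, which belong to an alphabet $\Sigma$ of size $2^{O(\ell)}$. There are maps $\delta_0,\delta_1\colon\Sigma^3\to\Sigma$ such that chunk $i$ of successor $e$ of a configuration $(c_1,\dots,c_k)$ is $\delta_e(c_{i-1},c_i,c_{i+1})$. Chunks with index $0$ or $k+1$ are understood to be blank.

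There are $3w+3$ *blocks*. Block $b$ has the following finite-domain variables, which we call *fields*:

- the *content* $c_{b,1},\dots,c_{b,k}\in\Sigma$;
- two *pointers* $p_{b,0},p_{b,1}$, each of which is nil or a block other than $b$;
- *pigeons* $f_{b,i,a,\sigma}\in\{0,\dots,rk-1\}$ for $i\in[k]$, $a\in[r]$ and $\sigma\in\Sigma$.

We impose the following constraints for all choices of indices:

- **(C1)** $c_{1,i}$ is chunk $i$ of the initial configuration.
- **(C2)** $c_{b,i}$ does not contain the accepting state.
- **(C3)** If $c_{b,i}$ contains an existential state, no pointer of $b$ is nil. If it contains a universal state, at most one is nil.
- **(C4)** If $p_{b,e}=b'$, then $c_{b',i}=\delta_e(c_{b,i-1},c_{b,i},c_{b,i+1})$.
- **(C5)** If $c_{b,1}$ contains the query state and $c_{b,i}=\sigma$, then $f_{b,i,a,\sigma}\ne0$.
- **(C6)** No two pigeons of one block have the same nonzero value.

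To obtain a CNF $F$, number the values of each field $X$ as $1,\dots,q$. Introduce Boolean variables $[X=v]$ for $1\le v\le q$ and $[X>v]$ for $0\le v\le q$, with the clauses
$$[X>0],\qquad \neg[X>q],\qquad \neg[X>v-1]\vee[X=v]\vee[X>v]\quad(v\in[q]).\tag{3}$$
Each constraint involves at most five fields. For each combination of values that it forbids, add the clause consisting of the corresponding literals $\neg[X=v]$. Let $N$ be the number of variables of $F$. The size of $F$ is polynomial in $k$, $r$, $w$ and $|\Sigma|$.

Lemmas 5 and 6 bound the weighted refutation size of $F$ in terms of the cost.

**Lemma 5.** *If $\operatorname{cost}(\xi)$ is finite, then $F$ is unsatisfiable, and for $m\ge2N+1$,*
$$R_m(F)\le m^{4k+8}+\operatorname{cost}(\xi)\cdot(rk)^{rk}\,m^{rk+7}.$$

*Proof.* By moving along the clauses (3), the prover can *learn* a field $X$. That is, he either falsifies one of these clauses or finds a true variable $[X=v]$, and then keeps only this variable of $X$. He holds at most three variables of $X$ at a time.

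Let $U$ attain the cost. The prover first learns the content of block $1$. Unless (C1) is violated, it is the initial configuration. Now suppose that he holds just the content of a block $b$, and that it is a $U$-accepted configuration. If it is accepting, (C2) is violated.

If it is existential or universal, he learns both pointers. Unless (C3) is violated, there is $e$ such that $p_{b,e}$ is a block $b'$ and successor $e$ enters the set of $U$-accepted configurations at an earlier stage. He learns the content of $b'$. Unless (C4) is violated, it is this successor. He then forgets block $b$ and continues with $b'$.

This walk terminates, and its positions have size at most $2k+4$. There are at most $(2N+1)^{2k+4}$ such positions, so they contribute at most $m^{4k+8}$.

If the content is a query configuration $u\in U$, the prover treats $i=k,k-1,\dots,1$ in this order. He learns the $r$ pigeons $f_{b,i,a,u_i}$ and then forgets $c_{b,i}$. A value $0$ violates (C5). Otherwise, he ends with $rk$ pigeons taking values in $[rk-1]$, which violates (C6).

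Positions in this last phase have size at most $rk+3$. Such a position is determined by $u$, the block, the number of chunks still held, the nonzero pigeon values learned so far, and at most three further literals. Since $(3w+3)(k+1)\le N$, their number is at most $|U|\,(rk)^{rk}m^4$. □

**Lemma 6.** *If $\operatorname{cost}(\xi)$ is finite and $\mu\ge2$, then*
$$R_\mu(F)\ge\min\{\mu^w,\ \operatorname{cost}(\xi)\cdot(\mu/2)^{rk}\}.$$

*Proof.* Assume that $\mathcal P$ refutes $F$ with smaller total weight. Then all its positions have size less than $w$. A position *touches* a field or a block if it assigns one of its Boolean variables.

Let $U$ be the set of query configurations $u$ such that, for some block $b$, a single position in $\mathcal P$ touches all $rk$ pigeons $f_{b,i,a,u_i}$. Such a $u$ is determined by a subset of $rk$ variables of this position. Therefore
$$|U|\le\sum_{\rho\in\mathcal P,\ |\rho|\ge rk}2^{|\rho|}\le(2/\mu)^{rk}\sum_{\rho\in\mathcal P}\mu^{|\rho|}<\operatorname{cost}(\xi).$$
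Call a configuration *bad* if it is not $U$-accepted. Then the initial configuration is bad.

A *layout* is a set $B$ of blocks containing block $1$, together with a content and two pointers for each of them, such that the following hold:

1. The content of block $1$ is the initial configuration. Every other content is a bad configuration or the blank string without a state.
2. The pointer $p_{b,e}$ differs from nil exactly if the content of $b$ has a bad successor $e$.
3. The pointers that are not nil have distinct targets. If $p_{b,e}\in B$, then the content of this target is successor $e$ of the content of $b$.

A layout with $B=\{1\}$ exists, and removing a block other than $1$ from a layout gives a layout.

If $|B|\le w$, then any block $b'\notin B$ can be added. If it is the target of a pointer, give it the required bad configuration. Otherwise, give it the blank string. At most $3w+1$ blocks lie in $B\cup\{b'\}$ or are targets, so two unused targets are available for its pointers.

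In a layout, call $f_{b,i,a,\sigma}$ *live* if the content of $b$ is a query configuration $u$ and $\sigma=u_i$. Call a position $\rho$ *consistent* if there are a layout and values for the touched pigeons such that:

- $B$ consists of block $1$ and the touched blocks;
- the touched live pigeons of each block have distinct nonzero values, and all other touched pigeons are $0$;
- $\rho$ gives each variable $[X=v]$ or $[X>v]$ in its domain the truth value determined by the value of $X$.

A consistent position falsifies no clause. For (C3), note that a bad existential configuration has two bad successors, and a bad universal one has at least one. The other clauses are immediate from the definitions. Restrictions of consistent positions are consistent.

Finally, suppose that $\rho$ is consistent and both its extensions to some variable lie in $\mathcal P$. Then one of them is consistent. To see this, add the block of this variable to the layout if necessary. The only case that needs an argument is a newly touched live pigeon. The content of its block is bad and hence not in $U$. So the extensions touch at most $rk-1$ live pigeons of this block, and an unused value in $[rk-1]$ is available.

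By induction over (W1)–(W3), no winning position is consistent. But the empty position is consistent, a contradiction. □

We use the theorem of Chandra, Kozen and Stockmeyer [6] that deterministic time $2^{O(\nu)}$ equals alternating space $O(\nu)$. In the reductions below, $\nu=|\xi|$ is assumed to be sufficiently large, since finitely many inputs can be handled by a table.

*Proof (of Theorem 4).* By padding, there is an EXP-complete language $Y$ decidable in time $2^{O(\nu)}$. Take an alternating linear space machine for $Y$. Add an initial existential choice between running it and entering the query state at once. The cost is then $0$ for $\xi\in Y$ and $1$ otherwise.

Fix an integer $d\ge\max\{2,2/\varepsilon\}$ and choose
$$\ell=1,\qquad k=O(\nu),\qquad r=w=t=\nu^d,\qquad m=\max\{2N+1,\ t^{21}\}.$$
The program $F^m$ is infeasible and can be constructed in polynomial time. Its encoding length satisfies $t\le L\le t^{O(1)}$, with an exponent independent of $d$. Moreover, $\mu=m/(c_0t^{20})\ge4$.

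If $\xi\in Y$, then Theorem 1(a) and Lemma 5 give
$$\mathcal G(F^m)\le5m^{4k+9}\le2^{\nu^2}\le2^{L^\varepsilon}.$$
If $\xi\notin Y$, then Lemma 6 gives $R_\mu(F)\ge2^t$. By Theorem 1(b), this excludes $320Nm\,\mathcal G(F^m)<2^t$. Hence $\mathcal G(F^m)\ge2^{t/2}\ge2^{L^c}$ for a constant $c>0$ independent of $\varepsilon$. □

**Corollary 7.** *There is $\delta>0$ such that no deterministic algorithm with running time $O(2^{L^\delta})$ approximates $\mathcal G$ within a factor of $2^{L^\delta}$, or $\log\mathcal G$ within a factor of $L^\delta$, on all infeasible binary programs.*

*Proof.* By the time hierarchy theorem, some language in EXP is not decidable in time $O(2^\nu)$. Apply Theorem 4 to it with $\varepsilon=c/2$, and let $L\le\nu^a$ bound the length of the resulting instances. For $\delta<\min\{c/4,1/a\}$, either kind of approximation would separate the two cases and decide the language in time $O(2^\nu)$. □

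## 5 NEXP-Completeness

We now come to the main result.

**Theorem 8.** *There are constants $C,\varepsilon>0$ such that the $\alpha$-gap problem is NEXP-hard for $\alpha=2^{L^\varepsilon}$, even for programs given by CNFs, and lies in NEXP for $\alpha=Cn$. Hence it is NEXP-complete for every factor between these two.*

The nondeterministic guess will be the set $U$ of query configurations for which a proof pays. Our upper and lower bounds on $\mathcal G(F^m)$ are both proportional to the cost, but they differ by a factor exponential in the number of chunks. We therefore need a gap in the cost that is a fixed power of the number of configurations.

This amounts to a polynomial gap for the minimum number of true inputs needed to satisfy a monotone circuit, that is, a circuit built from AND gates, OR gates and constants. The gaps for this problem in [1, 12] are subpolynomial. Umans [27] obtained polynomial gaps for more powerful circuits that accept monotone sets, and Marx [23] used hashing to create gaps in the parameterized setting. The next lemma combines an encoding of the witness with hashing, one prefix at a time. We identify an input of a circuit with its set of true input variables.

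**Lemma 9.** *Let $\varphi$ be a CNF with $s$ variables and at least one clause, where $s\ge2$ is a power of two, and put $q=16s^5$. In polynomial time, one can construct a satisfiable monotone circuit with the following properties. If $\varphi$ is satisfiable, the circuit accepts a set of size $sq$. Otherwise, every accepted set has size greater than $s^2q$.*

*Proof.* Let $\mathbb F$ be the field with $q$ elements. For $g\in\mathbb F^s$ and $a\in\{0,1\}^j$ with $j\le s$, write $g(a)=\sum_{i\le j}g_ia_i$. For $\zeta\in\mathbb F$, put $e_\zeta=(1,\zeta,\dots,\zeta^{s-1})$. Two distinct strings of the same length have the same image under $e_\zeta$ for fewer than $s$ values of $\zeta$. Since $s\binom{4s^2}{2}<q/2$, we obtain:

> $(*)$ For every set of at most $4s^2$ strings of the same length, $e_\zeta$ is injective on this set for more than half of all $\zeta\in\mathbb F$.

A *condition* is a pair $c=(g,v)$, where $v\in\mathbb F$ and $g$ is a unit vector or one of the $e_\zeta$. A string $a$ *satisfies* $c$ if $g(a)=v$. For $\beta\in\{0,1\}$, put $c^{j,\beta}=(g,v-\beta g_j)$. Thus a string $(a',\beta)$ of length $j$ satisfies $c$ if and only if $a'$ satisfies $c^{j,\beta}$. We abbreviate $d_{\zeta v}=(e_\zeta,v)$.

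The circuit has input variables $u_{j,\zeta,v}$ for $j\in[s]$ and $\zeta,v\in\mathbb F$. For conditions $c,c'$, let $A_0(c,c')$ be the constant that states whether the empty string satisfies both. For $j\in[s]$, define
$$\begin{aligned}
B_j(c,c')&=\bigvee_{\beta\in\{0,1\}}A_{j-1}\big(c^{j,\beta},c'^{\,j,\beta}\big),\\
E_j(c)&=\bigwedge_{\zeta}\bigvee_{v}\big(B_j(c,d_{\zeta v})\wedge u_{j,\zeta,v}\big),\\
A_j(c,c')&=\bigwedge_{\zeta}\bigvee_{v}\big(B_j(c,d_{\zeta v})\wedge B_j(c',d_{\zeta v})\wedge E_j(d_{\zeta v})\big).
\end{aligned}$$
We regard each literal of $\varphi$ as a condition with a unit vector. The output is the OR of
$$\bigwedge_\zeta\ \bigvee_v\ \bigwedge_{\text{clauses }D\text{ of }\varphi}\ \bigvee_{c\in D}A_s(d_{\zeta v},c)\tag{4}$$
and the AND of all $sq^2$ input variables. The second term makes the circuit satisfiable, and it vanishes on sets of size at most $s^2q$. The circuit has polynomial size.

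For a set $U$ of input variables, let $W_0$ consist of the empty string, and put
$$W_j=\big\{a\in W_{j-1}\times\{0,1\}\;:\;u_{j,\zeta,e_\zeta(a)}\in U\text{ for all }\zeta\in\mathbb F\big\}.$$

*Claim 1.* If $|U|\le s^2q$, then $|W_j|\le2s^2$ for all $j$.

*Proof of claim.* Otherwise, apply $(*)$ to $2s^2+1$ strings of $W_j$. This gives $|U|\ge(2s^2+1)q/2>s^2q$. ■

*Claim 2.* If a string in $W_j$ satisfies $c$ and $c'$, then $A_j(c,c')$ is true on $U$. If $|U|\le s^2q$, the converse holds as well.

*Proof of claim.* This is clear for $j=0$. For $j\ge1$, induction gives the same two statements for $B_j$ and the set $W'=W_{j-1}\times\{0,1\}$. If $a\in W_j$ satisfies $c$ and $c'$, then choosing $v=e_\zeta(a)$ in all disjunctions over $v$ shows that $A_j(c,c')$ is true.

Conversely, let $|U|\le s^2q$ and let $A_j(c,c')$ be true. By Claim 1 and $(*)$, some $e_\zeta$ is injective on $W'$. Take a value $v$ whose term is true for this $\zeta$. Then exactly one $a\in W'$ satisfies $d_{\zeta v}$. The gates $B_j(c,d_{\zeta v})$ and $B_j(c',d_{\zeta v})$ show that $a$ satisfies $c$ and $c'$. The gate $E_j(d_{\zeta v})$ shows that for each $\zeta'$ there is $v'$ with $e_{\zeta'}(a)=v'$ and $u_{j,\zeta',v'}\in U$. Hence $a\in W_j$. ■

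Suppose that $a$ satisfies $\varphi$. Let $U$ consist of the $sq$ variables $u_{j,\zeta,v}$ with $v=e_\zeta(a_1,\dots,a_j)$. Then $a\in W_s$, and (4) is true by Claim 2.

Conversely, suppose that a set $U$ with $|U|\le s^2q$ is accepted. Choose $\zeta$ such that $e_\zeta$ is injective on $W_s$, and a value $v$ whose term in (4) is true. By Claim 2, each clause is satisfied by a string $a\in W_s$ with $e_\zeta(a)=v$. There is only one such string, so it satisfies $\varphi$. □

**Lemma 10.** *Let $Y$ be decidable in nondeterministic time $2^{O(\nu)}$. Then there are a query machine using space $O(\nu)$ and a positive integer $S_0=2^{O(\nu)}$, computable from $\xi$ in polynomial time, such that*
$$\xi\in Y\ \Rightarrow\ \operatorname{cost}(\xi)\le S_0,\qquad\quad \xi\notin Y\ \Rightarrow\ 2^\nu S_0<\operatorname{cost}(\xi)<\infty .$$

*Proof.* The Cook–Levin reduction gives, in time $2^{O(\nu)}$, a CNF that is satisfiable if and only if $\xi\in Y$. We may assume that it has $s=2^{a\nu}$ variables, for a fixed integer $a\ge1$. Apply Lemma 9, reduce the fan-in to two, and put $S_0=sq$. Gates have names of length $O(\nu)$. Their types and predecessors can be computed from $\xi$ in time $2^{O(\nu)}$.

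The machine stores $\xi$ and the name of a gate, starting with the output. It existentially guesses the type and the predecessors of this gate. It then universally chooses between verifying the guess and continuing. By [6], verification takes alternating space $O(\nu)$ and needs no queries.

When continuing, it moves to a predecessor, existentially at an OR gate and universally at an AND gate. At a constant, it accepts or rejects accordingly. At an input variable, it leaves only the name of this variable at the start of the tape and enters the query state.

Thus each input variable corresponds to one query configuration. By induction over the gates, the initial configuration is $U$-accepted if and only if the circuit accepts the set of input variables whose configurations lie in $U$. The assertion follows since $s\ge2^\nu$. □

We can now assemble the reduction.

*Proof (of Theorem 8).* By padding, there is an NEXP-complete language $Y$ decidable in nondeterministic time $2^{O(\nu)}$. Take the machine from Lemma 10, and let it use at most $b\nu$ cells. Construct $F$ with
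$$\ell=\lceil840\,b\log\nu\rceil,\qquad k=\lceil b\nu/\ell\rceil,\qquad r=5,\qquad w=\nu^2,$$
and put
$$t=\nu^2,\qquad m=\max\{2N+1,\ t^{21}\},\qquad S=10\,S_0\,(5k)^{5k}\,m^{5k+8}.$$
Since $\ell=O(\log\nu)$, the numbers $|\Sigma|$, $N$ and $m$ are polynomial in $\nu$. Since $k=O(\nu/\log\nu)$, we have $S=2^{O(\nu)}$. Thus the pair $(F^m,S)$ can be computed in polynomial time. The program $F^m$ is infeasible because the cost is finite.

If $\xi\in Y$, then Theorem 1(a) and Lemma 5 give
$$\mathcal G(F^m)\le5m\big(m^{4k+8}+S_0(5k)^{5k}m^{5k+7}\big)\le S.$$

Let $\xi\notin Y$, and assume that $\mathcal G(F^m)\le2^{\nu/2}S$. Put $\Lambda=c_0t^{20}$ and $\mu=m/\Lambda\ge2$. We have $320Nm\,2^{\nu/2}S=2^{O(\nu)}<2^t$, so Theorem 1(b) applies and yields
$$R_\mu(F)\le320Nm\,2^{\nu/2}S<\mu^w .$$
Lemma 6 now implies
$$2^\nu S_0\Big(\frac m{2\Lambda}\Big)^{5k}\le R_\mu(F)\le3200\,Nm\,2^{\nu/2}S_0\,(5k)^{5k}m^{5k+8}.$$
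The factors $S_0m^{5k}$ cancel. Using $N\le m$, we are left with
$$2^{\nu/2}\le3200\,m^{10}\,(10k\Lambda)^{5k}.$$
For large $\nu$, we have $10k\Lambda\le\nu^{42}$. Moreover, $k\log\nu\le\nu/840+\log\nu$. Hence $(10k\Lambda)^{5k}\le2^{\nu/4}\nu^{210}$, and the right-hand side is at most $2^{\nu/4}\nu^{O(1)}$. This is a contradiction.

Therefore $\mathcal G(F^m)>2^{\nu/2}S$. Since $L$ is polynomial in $\nu$, this proves hardness for some $\varepsilon>0$.

For membership, we use the recompilation theorem of Dadush and Tiwari [9]. For a polytope in $[0,1]^n$, it turns a branch-and-bound proof with $S$ nodes into one with at most $CnS$ nodes, all of whose coefficients have encoding length polynomial in $n$. Here $C$ is an absolute constant. A nondeterministic machine guesses such a tree and checks its leaves by linear programming, in time polynomial in $S$ and $L$. It accepts if $\mathcal G(I)\le S$ and rejects if $\mathcal G(I)>CnS$. □

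The upper bounds in our reductions use very simple proofs, whereas the lower bounds hold for arbitrary disjunctions. The results therefore cover the models in between.

**Corollary 11.** *The following statements hold for infeasible binary programs.*

*(a) Given $I$ and $S$ in binary, it is NEXP-complete to decide whether $I$ has a branch-and-bound proof of encoding length at most $S$. The same holds for proofs with at most $S$ nodes in which all $\pi$ lie in $\{0,\pm1\}^n$.*

*(b) With adjusted constants, Theorem 4, Corollary 7 and the hardness in Theorem 8 hold for the minimum number of cuts in a CG proof. They also hold for the minimum size of a branch-and-cut proof, with variable or general disjunctions and with CG or split cuts.*

*(c) Unless EXP = NEXP, for some $\varepsilon>0$ no deterministic algorithm with running time $2^{\mathrm{poly}(L)}$ always finds a branch-and-bound proof with at most $2^{L^\varepsilon}\mathcal G(I)$ nodes. The same holds in each model of (b), relative to its own minimum.*

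*Proof.* By Theorem 1(a), the positive instances have proofs of the stated size with $\pi\in\{0,\pm1\}^n$, and also proofs of this size that use only CG cuts. The encoding length of these proofs exceeds their size by a factor polynomial in $L$. On the negative instances, every measure in (a) and (b) is $\Omega(\mathcal G)$ by Section 2.1. The gaps absorb these factors, which proves all hardness statements.

For membership in (a), guess the proof and check its leaves. If $\pi\in\{0,\pm1\}^n$, we may assume $|\pi_0|\le n+1$. Finally, an algorithm as in (c) would solve the gap problem in exponential time. □

## 6 Outlook

Three questions remain. First, our upper bound for the number of nodes with unrestricted coefficients loses the factor $O(n)$ of [9]. We do not know whether the exact question $\mathcal G(I)\le S$, which is NEXP-hard, lies in NEXP. Second, the exponent $\varepsilon$ obtained in Theorem 8 is small. Since $\mathcal G(I)<2^{n+1}$, one may ask whether NEXP-hardness persists for gaps of $2^{\Omega(n)}$. Third, our programs have many rows, and it would be interesting to know the complexity of $\mathcal G$ for a fixed number of rows.

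## References

1. Alekhnovich, M., Buss, S., Moran, S., Pitassi, T.: Minimum propositional proof length is NP-hard to linearly approximate. Journal of Symbolic Logic **66**(1), 171–191 (2001)
2. Atserias, A., Dalmau, V.: A combinatorial characterization of resolution width. Journal of Computer and System Sciences **74**(3), 323–334 (2008)
3. Atserias, A., Müller, M.: Automating resolution is NP-hard. Journal of the ACM **67**(5) (2020)
4. Beame, P., Fleming, N., Impagliazzo, R., Kolokolova, A., Pankratov, D., Pitassi, T., Robere, R.: Stabbing planes. In: Innovations in Theoretical Computer Science (ITCS) (2018)
5. Berkholz, C.: On the complexity of finding narrow proofs. In: Foundations of Computer Science (FOCS) (2012)
6. Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. Journal of the ACM **28**(1), 114–133 (1981)
7. Cheng, H., Basu, A.: Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249 (2026)
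8. Cook, W., Coullard, C.R., Turán, G.: On the complexity of cutting-plane proofs. Discrete Applied Mathematics **18**(1), 25–38 (1987)
9. Dadush, D., Tiwari, S.: On the complexity of branching proofs. In: Computational Complexity Conference (CCC) (2020)
10. de Rezende, S.F., Vinyals, M.: Lifting with colourful sunflowers. In: Computational Complexity Conference (CCC) (2025)
11. Dey, S.S., Dubey, Y., Molinaro, M., Shah, P.: A theoretical and computational analysis of full strong-branching. arXiv:2110.10754 (2021)
12. Dinur, I., Safra, S.: On the hardness of approximating label-cover. Information Processing Letters **89**(5), 247–254 (2004)
13. Fleming, N., Göös, M., Impagliazzo, R., Pitassi, T., Robere, R., Tan, L.Y., Wigderson, A.: On the power and limitations of branch and cut. In: Computational Complexity Conference (CCC) (2021)
14. Garg, A., Göös, M., Kamath, P., Sokolov, D.: Monotone circuit lower bounds from resolution. In: Symposium on Theory of Computing (STOC) (2018)
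15. Gläser, M., Pfetsch, M.E.: On the complexity of finding shortest variable disjunction branch-and-bound proofs. In: Integer Programming and Combinatorial Optimization (IPCO) (2022)
16. Gläser, M., Pfetsch, M.E.: On computing small variable disjunction branch-and-bound trees. Mathematical Programming **206**, 145–173 (2024)
17. Gläser, M., Pfetsch, M.E.: Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. In: Symposium on Discrete Algorithms (SODA) (2024)
18. Göös, M., Koroth, S., Mertz, I., Pitassi, T.: Automating cutting planes is NP-hard. In: Symposium on Theory of Computing (STOC) (2020)
19. Haken, A., Cook, S.A.: An exponential lower bound for the size of monotone real circuits. Journal of Computer and System Sciences **58**(2), 326–335 (1999)
20. Liberatore, P.: Complexity results on DPLL and resolution. ACM Transactions on Computational Logic **7**(1) (2006)
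21. Lovett, S., Meka, R., Mertz, I., Pitassi, T., Zhang, J.: Lifting with sunflowers. In: Innovations in Theoretical Computer Science (ITCS) (2022)
22. Mahajan, A., Ralphs, T.: On the complexity of selecting disjunctions in integer programming. SIAM Journal on Optimization **20**(5), 2181–2198 (2010)
23. Marx, D.: Completely inapproximable monotone and antimonotone parameterized problems. Journal of Computer and System Sciences **79**(1), 144–151 (2013)
24. Pajor, A.: Sous-espaces $\ell_1^n$ des espaces de Banach. Hermann, Paris (1985)
25. Park, J., Pham, H.T.: A proof of the Kahn–Kalai conjecture. Journal of the American Mathematical Society **37**(1), 235–243 (2024)
26. Pudlák, P.: Proofs as games. American Mathematical Monthly **107**(6), 541–550 (2000)
27. Umans, C.: Hardness of approximating $\Sigma_2^p$ minimization problems. In: Foundations of Computer Science (FOCS) (1999)
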